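\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\V}{\mathcal V}
\newcommand{\Ch}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathds 1}
\newcommand{\kl}{\operatorname{kl}}

\begin{document}
\title{Anchoring Attention to Quality in Stochastic Popularity Dynamics on Unknown Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far social influence can separate popularity from quality, and how quickly a platform that cannot see quality can steer attention to the best channel. We use the stochastic popularity model of Ravazzi, Frasca, and Cocca, with exposure treated as a control. We first consider channels of constant quality that start without engagement and whose exposure is zero, or a common linear or superlinear function of their own engagement. On every network, their ranking by any monotone measure of success is, up to ties, at least as faithful to quality as a Plackett--Luce lottery weighted by the qualities. This bound is sharp, and it follows from a contraction of relative entropy under thinning. We then design a policy that sees only aggregate counts and compares channels while they receive no exposure. Let $m$ qualities stay in a compact subinterval of $(0,1)$ and drift by at most $\sigma$ per step. Given $\sigma$, the horizon $T$, and a bound $h\ge\tau+1/\Gamma$, where $\tau$ is the memory of the network and $\Gamma$ is the total weight that users place on quality, the policy has average quality loss $O(\min\{1,\sqrt{h\log m/T}+(\sigma h\log m)^{1/3}\})$ on every network. For $h\ge4$ this rate is minimax optimal. Finally, guaranteed exposure can make learning exponentially slower. With $n$ users, imitation weights $1/2$, quality weights $1/n$, and fixed qualities, our method finds the best channel in $O(\log n)$ steps, whereas any method that keeps all exposures above $\eta$ needs $\Omega(\eta n)$.
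\end{abstract}

\section{Introduction}
Platforms use popularity as a proxy for the quality of content. Experiments show that social influence makes this proxy unreliable~\cite{SDW}, and simulations show that popularity-based ranking can either raise or lower the quality of what is consumed~\cite{CNMF}. Two questions follow. How much information about quality survives in popularity? How should a platform use that information?

Ravazzi, Frasca, and Cocca~\cite{RFC}, building on the deterministic model of~\cite{CFR}, introduced a stochastic model in which these questions can be posed precisely. Users engage at random with competing channels, under the effect of their neighbors, of the platform, and of quality. When the weight of quality is small, the process is shown in~\cite{RFC} to lock in on one channel at a time, and exploration, meaning a guaranteed exposure for every channel, is proposed to shorten lock-in. Two problems are left open there: the design of exposure mechanisms that anchor attention to high-quality content, and the treatment of qualities that change over time.

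Three features make these problems difficult. First, the network is unknown, and one random action of an influential user can outweigh the actions of all the others. Second, the engagement caused by quality may be far smaller than that caused by the platform itself. Third, past exposure keeps echoing through the network. Earlier work on learning under popularity feedback does not face this combination. Shah, Blanchet, and Johari~\cite{SBJ} obtain optimal regret under self-reinforcing arrivals, and Tennenholtz et al.~\cite{Ten} obtain sublinear regret under popularity bias and an identifiability condition. Neither model has a network, and in both the remedy is exploration. Bandit methods that include a network, such as~\cite{MIC,AAMW}, rely on feedback from individual users.

This paper solves both problems, up to constant factors in the minimax sense, for a platform that sees aggregate counts. After recalling the model in Section~\ref{sec:model}, we prove in Section~\ref{sec:luce} an inequality that does not depend on the network. For channels that start from zero and are either unexposed or reinforced by their own engagement, the worst that a network can do is to turn the ranking into a Plackett--Luce lottery~\cite{Luce,Pl}. In Section~\ref{sec:control} we derive from this inequality a policy that tracks the best channel. In Section~\ref{sec:limits} we show that the policy is minimax optimal, that it is optimal on each individual network when quality is weak enough, and that exploration slows down the discovery of quality. Section~\ref{sec:concl} concludes, and the Appendix contains the proofs.

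Our main inequality has two precursors, both for independent variables: the inequality behind the closure theorem for coherent systems in reliability theory~\cite[Ch.~4]{BP}, and Yu's lemma that thinning contracts relative entropy with respect to a Poisson law~\cite{Yu}. The new step is a thinning of whole cascades, for which the contraction survives the dependence created by an arbitrary network. The control results also use standard devices: the graphical construction of the voter model~\cite{Lig}, phased elimination~\cite{AO}, restarts and block constructions for drifting rewards~\cite{BGZ}, and Fano's method in the form of~\cite{GMS}.

\section{Popularity dynamics with controlled exposure}\label{sec:model}
There are $n$ users, indexed by $\V$, and $m\ge2$ channels, indexed by $\Ch$. Influence is described by a row-stochastic matrix $P$, on which we make no further assumption. Following~\cite{RFC}, the attention of user $v$ to channel $i$ is
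\begin{equation}\label{eq:model}
X_v^{(i)}(t+1)=\alpha_v\sum_{w\in\V}P_{vw}Y_w^{(i)}(t)+\beta_v\mu_i(t)+\gamma_vq^{(i)}(t),
\end{equation}
where
\begin{itemize}
\item the engagements $Y_v^{(i)}(t+1)\in\{0,1\}$ are, given the past, independent Bernoulli variables with parameters $X_v^{(i)}(t+1)$;
\item $\mu_i(t)\in[0,1]$ is the exposure that the platform gives to channel $i$;
\item $q^{(i)}(t)\in[0,1]$ is the quality of channel $i$, a deterministic sequence;
\item the weights are nonnegative, and $\alpha_v+\beta_v+\gamma_v=1$.
\end{itemize}
We call $(P,\alpha,\beta,\gamma)$ the \emph{population}, and $S^{(i)}(t)=\sum_vY_v^{(i)}(t)$ the \emph{count} of channel $i$. The uncontrolled model of~\cite{RFC} has constant qualities and $\mu_i=S^{(i)}/\sum_jS^{(j)}$.

\subsection{Two population parameters}
Let $A=\operatorname{diag}(\alpha_v)$. We define the \emph{total quality weight} and the \emph{echo time} by
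\[
\Gamma=\sum_{v\in\V}\gamma_v,\qquad
\tau=\min\{t\ge1:\ \one^\top(AP)^t\one\le 1/2\},
\]
and we set $H=\tau+1/\Gamma$. The typical wait for an engagement caused by quality is of order $1/\Gamma$, and $\tau$ bounds the typical duration of chains of imitation. If $\alpha_v\le\bar\alpha<1$ for all $v$, then $\tau\le\lceil\log(2n)/(1-\bar\alpha)\rceil$ on every network.

\section{A network-free bound on the role of luck}\label{sec:luce}
\begin{definition}[Self-reinforced channels]\label{def:self}
The channels of a set $\mathcal D\subseteq\Ch$ are \emph{self-reinforced} if each $i\in\mathcal D$ has constant quality $q^{(i)}>0$, starts from $Y^{(i)}(0)=0$, and receives exposure $\mu_i(t)=f(S^{(i)}(t))$. Here $f:\{0,\dots,n\}\to[0,1]$ is common to these channels, $f(0)=0$, and $f(s)/s$ is nondecreasing for $s\ge1$.
\end{definition}

This covers unexposed channels ($f=0$) and the rich-get-richer rules $f(s)=(s/n)^r$ with $r\ge1$. It does not cover the normalized rule of~\cite{RFC}. Self-reinforced channels evolve independently of one another.

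A \emph{score} is a variable $Z_i=\varphi(Y^{(i)}(1),\dots,Y^{(i)}(T))$, where $\varphi$ is a coordinatewise nondecreasing real function that does not depend on $i$. Total views, peak audience, and the number of distinct users reached are all scores. The \emph{Plackett--Luce ranking} draws the channels one at a time, without replacement, with probabilities proportional to their qualities. Equivalently, it sorts independent exponential variables $E_i$ of rates $q^{(i)}$ in increasing order.

\begin{theorem}[Plackett--Luce bound]\label{thm:luce}
Let the channels of $\mathcal D$ be self-reinforced. For every population and every score, the following statements hold.
\begin{enumerate}
\item[(i)] If $q^{(i)}\ge q^{(j)}$, then for all real $z$,
\[
\Pp(Z_i\le z)^{1/q^{(i)}}\le\Pp(Z_j\le z)^{1/q^{(j)}}.
\]
\item[(ii)] The scores can be coupled with $(E_i)_{i\in\mathcal D}$ so that, simultaneously for all pairs,
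\[
q^{(i)}\ge q^{(j)}\ \text{ and }\ E_i\le E_j\quad\Longrightarrow\quad Z_i\ge Z_j.
\]
\item[(iii)] If $q^{(i)}\ge q^{(j)}$, then $\Pp(Z_j>Z_i)\le q^{(j)}/(q^{(i)}+q^{(j)})$. A channel $i$ of highest quality in $\mathcal D$ has the highest score, possibly tied, with probability at least $q^{(i)}/\sum_{k\in\mathcal D}q^{(k)}$.
\end{enumerate}
\end{theorem}

By (ii), every pair that the score puts strictly in the wrong order is also put in the wrong order by the lottery. The bound does not deteriorate as the quality weights tend to zero or as reinforcement becomes stronger.

The next result concerns popularity shares. For a finite set $J$ of times, let $W_i=\sum_{t\in J}S^{(i)}(t)$. We use the convention $0/0=0$ for shares.

\begin{theorem}[Popularity shares]\label{thm:share}
Let the channels of $\mathcal D$ be self-reinforced, and let $i\ne j$ in $\mathcal D$ satisfy $q^{(i)}\ge q^{(j)}$. For every population, the following statements hold.
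\begin{enumerate}
\item[(i)] The expected shares $\pi_k=\E[W_k/\sum_{l\in\mathcal D}W_l]$ satisfy $\pi_i/q^{(i)}\ge\pi_j/q^{(j)}$.
\item[(ii)] If $f=0$, then
\begin{equation}\label{eq:two}
\frac{q^{(i)}-q^{(j)}}{q^{(i)}+q^{(j)}}\,\Pp(W_i+W_j>0)
\le\E\left[\frac{W_i-W_j}{W_i+W_j}\right]
\le\frac{q^{(i)}-q^{(j)}}{q^{(i)}}.
\end{equation}
\end{enumerate}
\end{theorem}

The statistic in~\eqref{eq:two} is bounded, however heavy the tails of the cascades may be. Once some engagement is likely, its mean gives the relative quality gap up to a constant factor. The following example shows that the Plackett--Luce bound cannot be improved.

\begin{example}[A hierarchy of influencers]
Let $f=0$. Take $N$ hubs with $\alpha_v=0$ and $\gamma_v=N^{-1/2}$. Give hub $g$ exactly $N^{2(N+1-g)}$ followers, who have $\alpha_v=1$ and follow only $g$. Let $Z_i=W_i=S^{(i)}(2)$, and let $g_i$ be the smallest index of a hub that engages with channel $i$ at time $1$. As $N\to\infty$, the variables $g_i/\sqrt N$ converge jointly in distribution to the $E_i$. With probability tending to one the $g_i$ exist and are distinct, and $W_i=(1+o(1))N^{2(N+1-g_i)}$. Hence the ranking converges to the Plackett--Luce ranking, and Theorems~\ref{thm:luce}(iii) and~\ref{thm:share}(i) become equalities in the limit.
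\end{example}

\begin{remark}[The shape of the reinforcement matters]
The condition on $f(s)/s$ cannot be dropped. Let $f(s)=1/2$ for all $s\ge1$. Take many users with $\gamma_v=1$, and one user with $\beta_v=1$ who has a much larger number of pure imitators. At time $3$, the worse of two channels then leads with probability close to $1/4$, however small its fixed positive quality is.
\end{remark}

\section{Anchoring attention by withholding exposure}\label{sec:control}
From now on, exposure is a limited resource: $\sum_i\mu_i(t)=1$. A \emph{policy} chooses $\mu(t)$, possibly at random, from the counts observed up to time $t$. We fix $0<q_{\min}<q_{\max}<1$, and we write $c,C$ for positive constants that depend only on these two numbers. For $\sigma\in[0,1]$, the qualities are \emph{$\sigma$-admissible} if
\[
q^{(i)}(t)\in[q_{\min},q_{\max}],\qquad |q^{(i)}(t+1)-q^{(i)}(t)|\le\sigma\qquad\text{for all }i,t.
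\]
The \emph{loss} of a policy over the horizon $T$ is
\[
\mathcal L_T=\frac1T\sum_{t=0}^{T-1}\E\Big[\max_iq^{(i)}(t)-\sum_i\mu_i(t)q^{(i)}(t)\Big].
\]

This loss also controls what users consume. By~\eqref{eq:model}, $\E Y^{(i)}(t)$ is an affine function of the values $\E\mu_i(s)$, $s<t$. Its coefficients $(AP)^{t-1-s}\beta$ are nonnegative and sum to at most $\one$. For constant qualities, the consumed quality $(nT)^{-1}\sum_{t=1}^T\sum_iq^{(i)}\E S^{(i)}(t)$ is therefore within $\mathcal L_T$ of the largest value achievable by a platform that knows the qualities.

\subsection{Auditing the channels}
\begin{definition}[Audit]
An \emph{audit} with $K$ windows of length $L$ and distinct \emph{hosts} $a,b\in\Ch$ gives all exposure to $a$ for $KL$ steps, and then to $b$ for $KL$ steps. Each half is divided into $K$ windows of $L$ steps. Let $W_{i,k}$ be the total count of channel $i$ produced in window $k$ of the first half if $i\neq a$, and of the second half if $i=a$. The audit returns
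\[
R_{ij}=\frac1K\sum_{k=1}^K\frac{W_{i,k}-W_{j,k}}{W_{i,k}+W_{j,k}},\qquad M_i=\min_{j\in\Ch}R_{ij}.
\]
\end{definition}

Thus each channel is measured only while it is \emph{not} being promoted.

\begin{proposition}[Finding the best channel]\label{prop:id}
Let the qualities be constant in $[q_{\min},q_{\max}]$, and let $\Delta,\delta\in(0,1)$. Suppose that $L\ge H$ and $K\ge3600\,\Delta^{-2}\log(m/\delta)$. From every initial state, with probability at least $1-\delta$, every maximizer of $M_i$ has quality within $\Delta$ of the best.
\end{proposition}

An audit of length $O(H\Delta^{-2}\log(m/\delta))$ is therefore enough. Since $K$ does not depend on the population, a platform can cut whatever time it has into $2K$ windows. The guarantee applies as soon as that time is long enough.

\subsection{Tracking time-varying qualities}
Given $h\ge1$, $T$, and $\sigma$, let
\[
L=\lceil h\rceil,\qquad B=\min\big\{T,\lceil(L\log m)^{1/3}\sigma^{-2/3}\rceil\big\},\qquad T_r=2^{r+1}L,
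\]
with $B=T$ if $\sigma=0$. The \emph{audit policy} restarts every $B$ steps, abandoning any unfinished audit. At each restart it sets $\mathcal A_0=\Ch$ and proceeds as follows for $r=0,1,\dots$
\begin{enumerate}
\item Run an audit with $2^r$ windows of length $L$ and two hosts in $\mathcal A_r$. This takes $T_r$ steps.
\item Set $\mathcal A_{r+1}=\{i\in\mathcal A_r:M_i\ge-\varepsilon_r\}$, where
\[
\varepsilon_r=\frac{2\sigma B}{q_{\min}}+12\sqrt{2^{-r}\log(mB/T_r)}.
\]
\item If $|\mathcal A_{r+1}|\ge2$, continue. Otherwise, until the next restart, give all exposure to the element of $\mathcal A_{r+1}$, or to the last host if the set is empty.
\end{enumerate}
To state its performance, define
\[
\Phi(h)=\min\left\{1,\ \sqrt{\frac{h\log m}{T}}+(\sigma h\log m)^{1/3}\right\}.
\]

\begin{theorem}[Anchoring on every network]\label{thm:upper}
For every population with $H\le h$, every initial state, and all $\sigma$-admissible qualities, the audit policy satisfies
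\[
\mathcal L_T\le C\,\Phi(h).
\]
\end{theorem}

The size of the network, its hubs, and the heterogeneity of its users enter only through $H$.

\section{Fundamental limits and the cost of exploration}\label{sec:limits}
\subsection{A limit that holds on every network}
A policy has \emph{exposure floor} $\eta\ge0$ if $\mu_i(t)\ge\eta$ for all $i$ and $t$. Every policy has floor $0$, and the exploration rule of~\cite{RFC} has a positive floor. Let
\[
\Gamma_\eta=\sum_{v:\gamma_v>0}\frac{\gamma_v^2}{\gamma_v+\eta\beta_v},
\]
which equals $\Gamma$ when $\eta=0$.

\begin{theorem}[Information limit]\label{thm:info}
Fix any population with $\Gamma>0$, any initial state, and any policy with exposure floor $\eta$. The policy may know the population and observe every individual engagement.
\begin{enumerate}
\item[(i)] Let $0<\Delta\le q_{\max}-q_{\min}$. Suppose that one channel has constant quality $q_{\min}+\Delta$ and the others have quality $q_{\min}$. If the policy names that channel after $T$ steps with probability at least $3/4$, whichever channel it is, then
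\[
T\ge\frac{c\log m}{\Gamma_\eta\Delta^2}.
\]
\item[(ii)] If $\Gamma_\eta\le1$, there are $\sigma$-admissible qualities for which $\mathcal L_T\ge c\,\Phi(1/\Gamma_\eta)$.
\end{enumerate}
\end{theorem}

\begin{example}[Exploration is exponentially slower]
Let $n\ge4$, $\alpha_v=1/2$, and $\gamma_v=1/n$, with $P$ arbitrary. Then $\Gamma=1$, $\tau=\lceil\log_2(2n)\rceil$, and $\Gamma_\eta\le4/(\eta n)$. For fixed $m$ and a fixed quality gap, an audit finds the best channel with probability $3/4$ in $O(\log n)$ steps. A policy with floor $\eta$ needs $\Omega(\eta n)$ steps, even with full information. The reason is that guaranteed exposure creates engagement unrelated to quality, whose fluctuations hide the few engagements that quality causes.
\end{example}

\subsection{Minimax optimality}
Theorem~\ref{thm:info} accounts for the term $1/\Gamma$ in $H$. The term $\tau$ is also unavoidable for a platform that sees only counts, no matter how large $\Gamma$ is.

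\begin{theorem}[Echo limit]\label{thm:echo}
Fix $m$, $T$, $\sigma$, an integer $\tau_*\ge3$, and $\Gamma_*>0$. There are a population with $\tau\le\tau_*$ and $\Gamma=\Gamma_*$, and an initial state, with the following property. For every policy based on the counts, even one that knows the population, there are $\sigma$-admissible qualities for which
\[
\mathcal L_T\ge c\,\Phi(\tau_*+1/\Gamma_*).
\]
\end{theorem}

\begin{corollary}[Optimal rate]\label{cor:opt}
\leavevmode
\begin{enumerate}
\item[(i)] Let $h\ge4$. The minimax loss over all populations with $H\le h$, all initial states, and all $\sigma$-admissible qualities lies between $c\,\Phi(h)$ and $C\,\Phi(h)$.
\item[(ii)] Fix any population with $\Gamma>0$ and $\Gamma\tau\le1$, and any initial state. The audit policy with $h=2/\Gamma$ has worst-case loss over $\sigma$-admissible qualities within a constant factor of the best possible, even among policies that know the population and observe every user.
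\end{enumerate}
\end{corollary}

Part (ii) includes the small-$\gamma$ regime in which lock-in is established in~\cite{RFC}. In that regime, knowing the network and monitoring individual users improve the worst-case loss by at most a constant factor.

\section{Concluding remarks}\label{sec:concl}
For self-reinforced channels, no network makes success less faithful to quality than a Plackett--Luce lottery. Comparing the shares of unexposed channels therefore gives a network-free test of quality, and this test leads to a minimax-optimal exposure policy for constant and for drifting qualities.

Some questions remain. The populations in Theorem~\ref{thm:echo} are very large and heterogeneous, so smaller losses may be possible on particular networks with $\Gamma\tau\gg1$. The tracking policy needs bounds on $H$ and $\sigma$, and the cost of adapting to them is not determined here. It would also be useful to understand audits when channels can buy engagement.

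\appendix
\section{Proofs for the Plackett--Luce bound}
We write $D(\cdot\|\cdot)$ for relative entropy, and $\kl(u\|v)$ for the relative entropy between Bernoulli laws. We use the chain rule, data processing, and joint convexity~\cite{CT}, the bound $\kl(u\|v)\le(u-v)^2/(v(1-v))$, and Gibbs' formula on a finite set,
\begin{equation}\label{eq:gibbs}
-\log\E_{\Pp}\,e^{-V}=\min_Q\{\E_QV+D(Q\|\Pp)\}.
\end{equation}

\subsection{Thinning a cascade}
Consider sites $x=1,\dots,N$. For $y\in\{0,1\}^N$ and $\theta\in(0,1]$, let
\[
p_x^\theta(y)=\theta b_x+\sum_{z<x}a_{xz}(y)\,y_z .
\]
Here $b_x\ge0$, each $a_{xz}\ge0$ is a nondecreasing function of $y_{<x}=(y_1,\dots,y_{x-1})$, and $p^1_x\le1$. Let $\Pp_\theta$ be the law on $\{0,1\}^N$ under which $Y_x$ is Bernoulli with parameter $p_x^\theta(Y)$ given $Y_{<x}$.

\begin{lemma}[Entropy contraction]\label{lem:thin}
For each $\theta\in(0,1]$ there is a Markov kernel $\mathcal T$, mapping $y$ to a random vector $Y'\le y$, such that:
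\begin{enumerate}
\item[(a)] $\E[Y'_x\mid y]\le\theta y_x$, with equality if the coefficients $a_{xz}$ are constant;
\item[(b)] $\Pp_1\mathcal T=\Pp_\theta$;
\item[(c)] $D(Q\mathcal T\|\Pp_\theta)\le\theta D(Q\|\Pp_1)$ for every law $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $y$, generate $Y'$ site by site. Let
\[
r_x=\frac{p_x^\theta(Y')}{p_x^1(y)},
\]
with $r_x=\theta$ if the denominator is zero. Let $Y'_x$ be $y_x$ times a fresh Bernoulli variable with parameter $r_x$. Since $Y'_{<x}\le y_{<x}$, we have $r_x\in[0,1]$, and $r_xp_x^1(y)=p_x^\theta(Y')$ in all cases.

Monotonicity of the coefficients gives
\[
p_x^\theta(Y')\le\theta b_x+\sum_{z<x}a_{xz}(y)Y'_z.
\]
If (a) holds at all sites $z<x$, the right-hand side has mean at most $\theta p_x^1(y)$. Therefore
\begin{equation}\label{eq:r}
\E[r_x\mid y]\le\theta,
\end{equation}
and (a) holds at $x$. With constant coefficients, each of these inequalities is an equality. This proves (a) and~\eqref{eq:r} by induction.

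Now let the input be $Y\sim Q$, and put $Q_x=Q(Y_x=1\mid Y_{<x})$. The vector $Y'_{<x}$ depends on $Y$ only through $Y_{<x}$. Hence, given $(Y_{<x},Y'_{<x})$, the variable $Y'_x$ is Bernoulli with parameter $r_xQ_x$. For $Q=\Pp_1$ this parameter is $p_x^\theta(Y')$, which proves (b).

For (c), we may assume $D(Q\|\Pp_1)<\infty$. Then
\begin{align*}
D(Q\mathcal T\|\Pp_\theta)
&=\sum_x\E\,\kl\big(\E[r_xQ_x\mid Y'_{<x}]\,\big\|\,p_x^\theta(Y')\big)\\
&\le\sum_x\E\,\kl\big(r_xQ_x\,\|\,r_xp_x^1(Y)\big)\\
&\le\sum_x\E\big[r_x\kl(Q_x\|p_x^1(Y))\big]\le\theta D(Q\|\Pp_1).
\end{align*}
The equality is the chain rule, and the first inequality is Jensen's. The second follows from joint convexity and $\kl(0\|0)=0$. The last follows from~\eqref{eq:r} and the chain rule, because $\kl(Q_x\|p^1_x(Y))$ is a nonnegative function of $Y$ alone.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:luce}}
Let $\theta=q^{(j)}/q^{(i)}\le1$. Take as sites the pairs $x=(v,t)$ with $1\le t\le T$, ordered by time and arbitrarily within each time. Set $b_x=\gamma_vq^{(i)}$. For $z=(w,t-1)$ set
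\[
a_{xz}(y)=\alpha_vP_{vw}+\beta_v\frac{f(s)}{s},\qquad s=\sum_{u\in\V}y_{(u,t-1)},
\]
reading $f(0)/0$ as $0$, and let the other coefficients vanish. They are nondecreasing by Definition~\ref{def:self}. The trajectories of channels $i$ and $j$ then have laws $\Pp_1$ and $\Pp_\theta$.

(\emph{Distribution functions}) Let $\mathcal B=\{y:\varphi(y)\le z\}$. We may assume $\Pp_1(\mathcal B)>0$, and we take $Q=\Pp_1(\cdot\mid\mathcal B)$. Since $Y'\le Y$, the law $Q\mathcal T$ is supported on $\mathcal B$. By data processing and Lemma~\ref{lem:thin}(c),
\[
-\log\Pp_\theta(\mathcal B)\le D(Q\mathcal T\|\Pp_\theta)\le\theta D(Q\|\Pp_1)=-\theta\log\Pp_1(\mathcal B).
\]
This is (i).

(\emph{Coupling}) Let $F_i$ be the distribution function of $Z_i$. The scores are independent, and the variables $e^{-q^{(i)}E_i}$ are independent and uniform. We may therefore realize the scores as
\[
Z_i=\min\{z:F_i(z)\ge e^{-q^{(i)}E_i}\}.
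\]
If $q^{(i)}\ge q^{(j)}$ and $E_i\le E_j$, then (i) gives
\[
F_j(Z_i)\ge F_i(Z_i)^{q^{(j)}/q^{(i)}}\ge e^{-q^{(j)}E_i}\ge e^{-q^{(j)}E_j}.
\]
Hence $Z_j\le Z_i$, which is (ii). Statement (iii) follows because the probability that one of several independent exponential variables is the smallest is proportional to its rate.\qed

\subsection{Proof of Theorem~\ref{thm:share}}
Keep the notation above with $T\ge\max J$, and let $\psi_k(s)=-\log\E e^{-sW_k}$ for $s\ge0$. Let $W$ denote the total count over $J$, as a function of the trajectory. Let $Q$ attain the minimum in~\eqref{eq:gibbs} for $\Pp_1$ and $V=sW$. By Lemma~\ref{lem:thin}(a) and (c),
\[
\psi_j(s)\le s\,\E_{Q\mathcal T}W+D(Q\mathcal T\|\Pp_\theta)\le\theta\psi_i(s).
\]
Thus $G=\psi_i/q^{(i)}-\psi_j/q^{(j)}$ is nonnegative, and $G(0)=0$.

The function $\Psi=\sum_{k\in\mathcal D}\psi_k$ is nondecreasing. By independence,
\[
\pi_k=\int_0^\infty\E\big[W_ke^{-s\sum_{l\in\mathcal D}W_l}\big]\,ds=\int_0^\infty\psi_k'e^{-\Psi}\,ds.
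\]
For every $u>0$, integration by parts gives
\[
\int_0^uG'e^{-\Psi}\,ds=G(u)e^{-\Psi(u)}+\int_0^uG\,\Psi'e^{-\Psi}\,ds\ge0.
\]
Letting $u\to\infty$ proves (i).

For (ii), take $\mathcal D=\{i,j\}$. The expectation in~\eqref{eq:two} is $\pi_i-\pi_j$, and $\pi_i+\pi_j=\Pp(W_i+W_j>0)$. The lower bound thus follows from (i).

For the upper bound, generate channel $j$ by thinning an independent copy of channel $i$, whose total count is $\widetilde W$. Then $W_j\le\widetilde W$. Since $f=0$, the coefficients are constant, and $\E[W_j\mid\widetilde W]=\theta\widetilde W$. With $p=\Pp(W_i+\widetilde W>0)$,
\[
\pi_j\ge\E\frac{W_j}{W_i+\widetilde W}=\theta\,\E\frac{\widetilde W}{W_i+\widetilde W}=\frac{\theta p}{2}.
\]
As $\pi_i+\pi_j\le p$, we obtain $\pi_i-\pi_j\le(1-\theta)p\le1-\theta$.\qed

\section{Proofs for the audit policy}
\subsection{Accuracy of one audit}
\begin{lemma}\label{lem:audit}
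Consider an audit with $L\ge H$. Suppose that during the audit the qualities lie in $[q_{\min},q_{\max}]$ and within $d$ of reference values $q_i\in[q_{\min},q_{\max}]$. Let $i^*$ maximize $q_i$, and let $\Delta_j=q_{i^*}-q_j$. For $\delta\in(0,1]$ put
\[
\varepsilon=\frac{2d}{q_{\min}}+12\sqrt{\frac{\log(m/\delta)}{K}}.
\]
Given any history before the audit, with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
M_{i^*}\ge-\varepsilon,\quad\text{and}\quad\Delta_j\le5\varepsilon\ \text{ for every $j$ with }M_j\ge-\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
(\emph{Graphical construction}) Attach an independent uniform variable $U$ to each user $v$, channel $i$, and step $t\to t+1$. Divide $[0,\alpha_v)$ into intervals of lengths $\alpha_vP_{vw}$. If $U$ falls in the interval of $w$, then $v$ copies: $Y^{(i)}_v(t+1)=Y^{(i)}_w(t)$. If $U\ge\alpha_v$, then $v$ engages exactly when $U<\alpha_v+\beta_v\mu_i(t)+\gamma_vq^{(i)}(t)$. This realizes~\eqref{eq:model}, and it is monotone in the state and in the quality.

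Call a window a \emph{renewal} for a channel if no chain of copies runs through all its $L$ steps. The state at the end of a renewal does not depend on the state at its start. Different windows are renewals independently. By a union bound, each fails to be one with probability at most $\one^\top(AP)^L\one\le1/2$, since $L\ge\tau$.

(\emph{Comparison}) Fix $j\ne i^*$. On the half of the audit in which $i^*$ is measured, replace its trajectory by the one that starts from the all-zero state and has constant quality $q^-=\max\{q_{i^*}-d,q_{\min}\}$. On the half in which $j$ is measured, replace its trajectory by the one that starts from the all-one state and has constant quality $q^+=\min\{q_j+d,q_{\max}\}$. Keep the same uniform variables, and call the resulting statistic $\widetilde R$. The function $(w-w')/(w+w')$ is nondecreasing in $w$ and nonincreasing in $w'$, so $R_{i^*j}\ge\widetilde R$. Moreover, $\widetilde R$ depends only on the uniform variables of the audit.

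(\emph{Mean}) Suppose first that both trajectories start from zero, so that Theorem~\ref{thm:share}(ii) applies to each window. Let $u=q^-+q^+\le2$. Since $L\Gamma\ge1$, a window contains an engagement with one of the two channels with probability at least $1-e^{-u}\ge2u/5$. Each term of the statistic thus has mean at least $\frac25(q^--q^+)$ if $q^-\ge q^+$, and at least $(q^--q^+)/q_{\min}$ otherwise. As $q^--q^+\ge\Delta_j-2d$, in both cases the mean is at least $\frac25\Delta_j-2d/q_{\min}$.

Starting $j$ from the all-one state changes term $k$ by at most $2$, and only if none of the first $k-1$ windows is a renewal for $j$. Therefore
\[
\E\widetilde R\ge\frac25\Delta_j-\frac{2d}{q_{\min}}-\frac4K.
\]

(\emph{Concentration}) Let $\omega_k$ collect the uniform variables of the $k$th measured window of both channels, and change $\omega_k$ arbitrarily. Earlier terms are unaffected. For $l\ge0$, term $k+1+l$ is unaffected if each channel has a renewal among windows $k+1,\dots,k+l$. Averaged over the later windows, the number of affected terms is at most $1+\sum_{l\ge0}2^{1-l}=5$.

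Each increment of the martingale $\E[K\widetilde R\mid\omega_1,\dots,\omega_k]$ therefore lies, given the past, in an interval of length $10$. By the Azuma--Hoeffding inequality~\cite{McD}, $K$ such increments sum to less than $-s$ with probability at most $e^{-2s^2/(100K)}$. Hence $\Pp(\widetilde R<\E\widetilde R-x)\le e^{-Kx^2/50}$.

Take $x=\sqrt{50\log(m/\delta)/K}$. Since $\log(m/\delta)\ge\log2$, we have $x+4/K\le12\sqrt{\log(m/\delta)/K}$. By a union bound, with probability at least $1-\delta$,
\[
R_{i^*j}\ge\tfrac25\Delta_j-\varepsilon\qquad\text{for all }j.
\]
On this event $M_{i^*}\ge-\varepsilon$. If $M_j\ge-\varepsilon$, then $-\varepsilon\le R_{ji^*}=-R_{i^*j}\le\varepsilon-\frac25\Delta_j$, so $\Delta_j\le5\varepsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:id}}
Apply Lemma~\ref{lem:audit} with $d=0$, so that $5\varepsilon\le\Delta$. On the event~\eqref{eq:good}, a maximizer $j$ has $M_j\ge M_{i^*}\ge-\varepsilon$, and hence $\Delta_j\le\Delta$.\qed

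\subsection{Proof of Theorem~\ref{thm:upper}}
Consider one block of $B$ steps, and take as reference values the qualities at its start. Lemma~\ref{lem:audit} applies to each completed audit $r$ with $d=\sigma B$, $\delta=T_r/B$, and $\varepsilon=\varepsilon_r$. Say that the audit \emph{fails} if~\eqref{eq:good} is violated.

Let $g_0=1$ and $g_r=5\varepsilon_{r-1}$ for $r\ge1$. If audit $r$ starts and no earlier audit has failed, then $i^*\in\mathcal A_r$ and $\Delta_j\le g_r$ for all $j\in\mathcal A_r$. Every channel exposed in the rest of the block belongs to $\mathcal A_r$.

We first measure losses with the reference qualities. Such an audit costs at most $T_rg_r$. It fails with probability at most $T_r/B$, and in that case the rest of the block costs at most $Bg_r$. If the audits end without a failure, the policy commits to $i^*$ at no cost. The expected cost of the block is therefore at most $2\sum_rT_rg_r$, where the sum runs over $r=0$ and those $r\ge1$ with $T_{r-1}\le B$. This quantity equals
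\[
4L+20\sum_{r:T_r\le B}T_r\varepsilon_r
=4L+20\sum_{r:T_r\le B}\left(\frac{2\sigma BT_r}{q_{\min}}+12\sqrt{2LT_r\log\frac{mB}{T_r}}\right).
\]
Since the $T_r$ double, this is at most $C(L+\sigma B^2+\sqrt{LB\log m})$. The term $L$ can be dropped: if $B\ge L$ it is at most $\sqrt{LB}$, and if $B<L$ the whole block costs at most $B\le\sqrt{LB}$. Returning to the true qualities adds at most $2\sigma B^2$.

There are at most $2T/B$ blocks, and truncating the last one can only reduce its cost. Hence
\[
\mathcal L_T\le C\left(\sigma B+\sqrt{\frac{L\log m}{B}}\right)
\le C\left(\sigma+(\sigma L\log m)^{1/3}+\sqrt{\frac{L\log m}{T}}\right).
\]
The theorem follows because $\sigma\le\sigma^{1/3}$, $1\le L\le2h$, and $\mathcal L_T\le1$.\qed

\section{Proofs of the lower bounds}
Let $c_0=\min\{q_{\min},1-q_{\max}\}$. Two quality sequences with values in $[q_{\min},q_{\max}]$ are \emph{$(\Delta,B)$-close} if they differ in only one channel, at no more than $B$ times, and by at most $\Delta$.

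We use the following form of Fano's argument~\cite{GMS}. Let $I$ be a random channel defined under laws $\Pp^0,\Pp^1,\dots,\Pp^m$. Then
\begin{equation}\label{eq:fano}
\max_jD(\Pp^j\|\Pp^0)\le\frac{\log m}{7}\quad\Longrightarrow\quad\bar p:=\frac1m\sum_{j=1}^m\Pp^j(I=j)<\frac34.
\end{equation}
Indeed, data processing and convexity give $\kl(\bar p\|1/m)\le\frac17\log m$. On the other hand, $\kl(3/4\|1/m)>\frac17\log m$. For $m=2$ the left-hand side exceeds $0.13$, and for $m\ge3$ it exceeds $\frac34\log m-0.57$.

\begin{lemma}\label{lem:test}
Let $h\ge1$, and let $C_1$ depend only on $q_{\min}$ and $q_{\max}$. Suppose that, for all $\Delta$ and $B$, the laws of $(\mu(0),\dots,\mu(T-1))$ under any two $(\Delta,B)$-close sequences have relative entropy at most $C_1\Delta^2B/h$. Then $\mathcal L_T\ge c\,\Phi(h)$ for some $\sigma$-admissible qualities.
\end{lemma}

\begin{proof}
Put $\lambda=h\log m\ge\log2$.

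(\emph{Constant qualities}) Let $\Delta\le q_{\max}-q_{\min}$ satisfy $\Delta^2T\le\lambda/(7C_1)$. Under $\Pp^0$ all qualities equal $q_{\min}$, and under $\Pp^j$ the quality of channel $j$ is raised by $\Delta$. Draw $t$ uniformly from $\{0,\dots,T-1\}$, and draw $I$ from $\mu(t)$. By~\eqref{eq:fano}, some $j$ gives $\mathcal L_T\ge\Delta/4$. The largest permitted $\Delta$ yields $\mathcal L_T\ge c\min\{1,\sqrt{\lambda/T}\}$.

(\emph{Drifting qualities}) Let $\sigma>0$, and set
\[
\Delta=c_1\min\{1,(\sigma\lambda)^{1/3}\},\qquad r=\lceil\Delta/\sigma\rceil,\qquad B=3r.
\]
Then $\Delta^2B\le3c_1^3\lambda+3c_1^2$. Choose the constant $c_1\le q_{\max}-q_{\min}$ so small that this is at most $\lambda/(7C_1)$. If $B>T$, the previous paragraph already gives $\mathcal L_T\ge\Delta/4$.

Otherwise, take $\lfloor T/B\rfloor\ge T/(2B)$ consecutive blocks of length $B$. In each block, independently, choose a uniformly random channel. At step $k\in\{0,\dots,B-1\}$ of the block, give it quality
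\[
q_{\min}+\Delta\min\{k/r,\,1,\,3-k/r\}.
\]
All other qualities equal $q_{\min}$. These sequences are $\sigma$-admissible.

Fix a block and condition on the choices in the other blocks. Apply~\eqref{eq:fano} with $\Pp^0$ corresponding to no raised channel in this block, and with $I$ drawn from $\mu(t)$ at a uniform time in its middle third. The expected cost of the block is then at least $r\Delta/4$. Summing over the blocks, some realization of the qualities has $\mathcal L_T\ge\Delta/24$.

The larger of the two bounds is at least $c\,\Phi(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:info}}
Consider the laws of the entire process under two $(\Delta,B)$-close sequences. Since $m\ge2$, the floor gives $\eta\le\mu_i\le1-\eta$. By~\eqref{eq:model}, both $X_v^{(i)}$ and $1-X_v^{(i)}$ are at least $c_0(\gamma_v+\eta\beta_v)$, and so
\[
X_v^{(i)}(1-X_v^{(i)})\ge\tfrac{c_0}{2}(\gamma_v+\eta\beta_v).
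\]
Given the same history, the attentions under the two sequences differ in one channel, at no more than $B$ times, and by at most $\gamma_v\Delta$. By the chain rule, the relative entropy is at most $2\Gamma_\eta\Delta^2B/c_0$.

Statement (i) follows from~\eqref{eq:fano} with $B=T$, where all qualities equal $q_{\min}$ under $\Pp^0$ and $I$ is the named channel. Statement (ii) follows from Lemma~\ref{lem:test} with $h=1/\Gamma_\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:echo}}
(\emph{Population}) Let $\ell=\tau_*-1\ge2$, $N=\lceil\Gamma_*\ell\rceil$, and $\kappa=\Gamma_*/N\le1/\ell$. There are $N$ groups, and group $g$ consists of:
\begin{itemize}
\item a hub $(g,0)$ with weights $(\alpha_v,\beta_v,\gamma_v)=(0,1-\kappa,\kappa)$;
\item relays $(g,k)$ for $1\le k<\ell$, each with $\alpha_v=1$ and following only $(g,k-1)$;
\item $n_g$ fans, each with $\alpha_v=1$ and weight $1/\ell$ on each of $(g,0),\dots,(g,\ell-1)$.
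\end{itemize}
Then $\Gamma=\Gamma_*$ and $(AP)^{\ell+1}=0$, so $\tau\le\tau_*$. If $1/\Gamma_*\ge\tau_*$, the theorem follows from Theorem~\ref{thm:info}(ii) with $\eta=0$. Otherwise $\tau_*+1/\Gamma_*\le3\ell$, and it suffices to prove $\mathcal L_T\ge c\,\Phi(\ell)$.

The following notation applies to each channel separately. For $s\ge1$, let $\xi_g(s)$ be the engagement of hub $g$. For $s\le0$, let $\xi_g(s)=s\bmod2$. Start $(g,k)$ in state $\xi_g(-k)$ and the fans in state $0$. Then $(g,k)$ is in state $\xi_g(t-k)$ at every time $t\ge0$.

Hub $g$ \emph{switches} at time $s$ if $\xi_g(s)\ne\xi_g(s-1)$. Group $g$ is \emph{mixed} at time $t$ if its hub switches at some time in $\{t-\ell+2,\dots,t\}$. In that case, the number of its fans who engage at time $t+1$ is binomial with parameters $n_g$ and some $z\in\{1/\ell,\dots,1-1/\ell\}$. Let $F(t)$ be the smallest index of a mixed group, or $N$ if there is none.

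(\emph{Masking}) Fix $\zeta>0$, and choose $n_N,n_{N-1},\dots,n_1$ in this order. Take $n_g$ so large that each of these binomial laws moves by at most $\zeta$ in total variation when shifted by any nonnegative integer up to the total size of the groups $g'>g$. This is possible because a binomial law is unimodal, so a unit shift moves it by its largest atom, which tends to zero as $n_g\to\infty$.

Let $\widetilde S(t+1)$ be the count within groups $1,\dots,F(t)$ only. Given the past and all hub engagements at time $t+1$, the laws of $S(t+1)$ and $\widetilde S(t+1)$ differ by at most $\zeta$ in total variation. In the \emph{reduced system}, the policy receives $\widetilde S$ in place of $S$ at all positive times.

Nobody follows a fan. The two systems can therefore be coupled step by step so that the hub engagements, the received counts, and the exposures agree up to time $T$ with probability at least $1-mT\zeta$. Their losses differ by at most $mT\zeta$, for every policy and all qualities.

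(\emph{Information in the reduced system}) For $s\ge1$, realize $\xi_g(s)$ in channel $i$ as the indicator of
\[
U_{g,s}\le(1-\kappa)\mu_i(s-1)+\kappa q^{(i)}(s-1),
\]
with independent uniform variables $U_{g,s}$. We build a transcript that begins with the internal randomness of the policy. At step $t\to t+1$, for each channel, examine the groups $g=1,2,\dots$ in order, and stop after the first mixed one. For each examined group, reveal those of $\xi_g(t-\ell+1),\dots,\xi_g(t+1)$ that are not yet known, and then its fan count at time $t+1$. The transcript determines $\widetilde S(t+1)$, and hence $\mu(t+1)$.

When $\xi_g(s)$ is first revealed, $\mu(s-1)$ is already determined by the transcript, and $U_{g,s}$ has not influenced the transcript. So $\xi_g(s)$ is conditionally Bernoulli with the displayed parameter, which lies in $[c_0\kappa,1-c_0\kappa]$. The conditional laws of the fan counts do not depend on the qualities.

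For two $(\Delta,B)$-close sequences, the chain rule therefore bounds the relative entropy between the transcripts by
\begin{equation}\label{eq:reveal}
\frac{2\kappa\Delta^2}{c_0}\sum_s\E F^*_s.
\end{equation}
Here $s$ runs over the at most $B$ times for which the qualities differ at $s-1$. The variable $F^*_s$ is the number of groups $g$ for which $\xi_g(s)$ is ever revealed in the channel concerned.

(\emph{Few hubs are revealed}) We have $F_s^*\le\max F(t)$, where the maximum is over $t<T$ with $s-1\le t\le s+\ell-1$. Partition the integers into consecutive cells of length $b=\lfloor\ell/2\rfloor\ge\ell/3$. Each set $\{t-\ell+2,\dots,t\}$ has $\ell-1\ge2b-1$ elements, so it contains a full cell. The union of these sets has at most $2\ell-1\le5b$ elements, so it contains at most five cells.

If $F_s^*>k\ge1$, then throughout one of these cells none of the hubs $1,\dots,k$ switches. Every hub switches at all nonpositive times. At a positive time, given the past, the hubs switch independently, each with probability at least $c_0\kappa$. Consequently
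\[
\Pp(F_s^*>k)\le5e^{-c_0\kappa bk},\qquad \E F_s^*\le1+\frac{15}{c_0\kappa\ell}.
\]
Since $\kappa\le1/\ell$, the quantity~\eqref{eq:reveal} is at most $32\Delta^2B/(c_0^2\ell)$.

The exposures are functions of the transcript. Lemma~\ref{lem:test} thus gives $\sigma$-admissible qualities with loss at least $c\,\Phi(\ell)$ in the reduced system, where $c$ does not depend on the $n_g$. Choosing $\zeta=c\,\Phi(\ell)/(2mT)$ transfers half of this bound to the original system.\qed

\subsection{Proof of Corollary~\ref{cor:opt}}
For (i), combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:echo}, taking $\tau_*=\lfloor h\rfloor-1$ and $\Gamma_*=1$. For (ii), the assumption gives $\Gamma\le1$ and $H\le2/\Gamma$. The claim then follows from Theorem~\ref{thm:upper} and Theorem~\ref{thm:info}(ii) with $\eta=0$, since $\Phi(2/\Gamma)\le\sqrt2\,\Phi(1/\Gamma)$.\qed

\end{document}
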